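# A Short Correctness Proof for Repaired Clausal Abstraction for DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency quantified Boolean formulas (DQBF) ask for Boolean functions that jointly satisfy a specification while each reads only some of the inputs. Tentrup and Rabe extended clausal abstraction to DQBF, and their main theorem states that the algorithm answers *sat* exactly on the true formulas. Their pseudocode, taken literally, does not satisfy this theorem. We repair it in three lines and give a short proof that the repaired algorithm, with Strong Fork Extension available for splitting clauses, decides every DQBF. The proof rests on two observations: (1) clauses move only towards smaller dependency sets, and (2) once the recorded partial Skolem functions are substituted, a positive answer is a statement about an ordinary QBF. Completeness of Strong Fork Resolution follows in a few lines.

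## 1 Introduction

In a quantified Boolean formula (QBF), an existential variable may depend on everything quantified before it. DQBF lets each existential variable have its own set of dependencies, which makes it a natural language for synthesis under partial information. The price is that a formula can no longer be evaluated by trying both values of a universal variable. Both cases may be true, but only with incompatible Skolem functions.

Clausal abstraction [7, 9] solves a QBF with one SAT solver per quantifier block. Tentrup and Rabe [13] carry it over to DQBF by adding two mechanisms. Learned clauses with incomparable dependencies are split by Fork Extension [8], and earlier choices are recorded so that they can be repeated consistently. Their main theorem [13, Theorem 3] says that the resulting procedure Solve returns *sat* if, and only if, its input is true. The argument consists of five preparatory lemmas and two inductions over the quantifier levels, with nested case distinctions on the kind of level, the solver's answer, and the kind of conflict.

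This theorem cannot be proved for the pseudocode as printed. That code can run forever on a true formula and can reject a true formula. After the obvious correction of the first defect, it can also accept a false one (Section 3.5). We therefore add three lines, one for each failure. We also allow clauses to be split by Strong Fork Extension, which the appendix of [13] proposes for the clauses that Fork Extension cannot handle. Appendix B gives the exact correspondence with [13], including the convention that unsatisfiable cores omit clauses that place no constraint on the node.

For the repaired algorithm we prove the full statement: on every DQBF, every run terminates with the correct answer. We never ask whether a partially assigned DQBF is true, and this removes both nested inductions. Instead, we argue separately about termination and the two answers:

- The algorithm terminates because a node receives clauses only from nodes with larger dependency sets and never produces the same conflict clause twice.
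- The answer *unsat* is correct because learning a clause preserves truth.
- The answer *sat* is correct because of one invariant about a QBF, which we define from the final state of the run.

No result of [8] or [13] is assumed. The two facts we need about clause splitting are proved in Appendix A. There we also deduce that Strong Fork Resolution is sound and complete [13, Theorem 1], a statement that needs no repair.

## 2 Preliminaries

A DQBF has the form $\Phi=\forall \mathcal X.\,\exists y_1(H_1)\dots\exists y_m(H_m).\,\varphi$ with $H_i\subseteq\mathcal X$. The *matrix* $\varphi$ is a set of non-tautological clauses. We put $\mathit{dep}(y_i)=H_i$ and $\mathit{dep}(x)=\{x\}$ for $x\in\mathcal X$. A literal has the dependencies of its variable, and $\mathit{dep}(C)$ is the union over the literals of the clause $C$. The formula is *true* if there are Skolem functions, one for each $y_i$ with arguments $H_i$, that satisfy $\varphi$ under every assignment of $\mathcal X$.

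We write $C|_V$ and $\alpha|_V$ for the restriction of a clause or an assignment to the variables $V$, and $\alpha\sqcup\beta$ for the union of assignments with disjoint domains. For a CNF $\omega$, we obtain $\omega[\beta]$ by deleting the clauses that $\beta$ satisfies and the literals that it falsifies. The symbol $\vDash$ always has its propositional meaning. For $H\subseteq\mathcal X$, let
$$Y_H=\{y\mid \mathit{dep}(y)=H\},\qquad \mathit{exdep}(H)=H\cup\{y\mid \mathit{dep}(y)\subsetneq H\},$$
where $y$ ranges over the existential variables.

**Tops and forks.** A clause $C$ has *top* $H$ if $\mathit{dep}(C)=H$ and $C$ contains a variable of $Y_H$. Its variables then lie in $\mathit{exdep}(H)\cup Y_H$. *Universal Reduction* deletes from a non-tautological clause the universal literals on which none of its existential variables depends. A clause has an *information fork* if the dependency sets of its existential variables have more than one maximal element. If a clause has an existential literal and no fork, its reduct has a top.

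**Splits.** *Strong Fork Extension* [13] is the rule
$$\frac{C_1\cup C_2}{C_X\cup C_1\cup\{y\}\qquad C_X\cup C_2\cup\{\overline y\}}$$
where $C_X$ is a set of universal literals and $y$ is a fresh existential variable with $\mathit{dep}(y)=(\mathit{dep}(C_1)\cap \mathit{dep}(C_2))\setminus \mathit{dep}(C_X)$. Fork Extension is the case $C_X=\emptyset$.

A *split* of a clause $K$ is a finite set $P$ of non-tautological clauses, derived from $K$ by this rule and Universal Reduction, such that

- $P\vDash K$, and
- every clause of $P$ has a top, and this top is contained in $\mathit{dep}(y)$ for some existential variable $y$ of $K$.

The rules preserve truth (Lemma 5), and every non-tautological clause with an existential literal has a split whose fresh variables have no dependencies (Lemma 6). For a clause without a fork, we always use the split consisting of its reduct.

## 3 Clausal Abstraction and Its Repair

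We describe the algorithm by the conditions that its SAT calls enforce. The auxiliary variables that encode these conditions play no role in the proof and are deferred to Appendix B.

### 3.1 Nodes and Levels

Fix a family $\mathcal H$ of subsets of $\mathcal X$ that contains $\emptyset$, $\mathcal X$, and all dependency sets. The algorithm may use any splits whose fresh variables have dependency sets in $\mathcal H$.

It works on a list of *nodes* $N_1,\dots,N_k$, whose blocks $V_1,\dots,V_k$ partition the variables. Let $V_{<j}=V_1\cup\dots\cup V_{j-1}$. Each $H\in\mathcal H$ has one *existential* node, with the possibly empty block $Y_H$. The other nodes are *universal* and bind universal variables. The node of $H$ comes after the nodes of the proper subsets of $H$ and after the nodes that bind variables of $H$. The node of $\mathcal X$ is last. The list is cut into consecutive *levels*, which only determine how far the algorithm jumps back.

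The node $N_j$ of $H$ is *exact* if all universal variables in $V_{<j}$ belong to $H$. In that case all earlier existential nodes belong to proper subsets of $H$, so $V_{<j}=\mathit{exdep}(H)$. The last node is exact. An *inexact* node is preceded by variables on which it must not depend.

### 3.2 Abstractions

Initially, each input clause is replaced by a split. If some input clause has no existential literal, the answer is *unsat*. When the algorithm visits $N_j$, it holds an assignment $\alpha$ of $V_{<j}$ and looks for an assignment $\beta$ of $V_j$.

**Existential nodes.** The node of $H$ keeps a *bucket* $B_H$, initially the matrix clauses with top $H$. It requires $\alpha\sqcup\beta\vDash B_H$. If there is no such $\beta$, it produces a *conflict clause*. This is any clause $K$ over $\mathit{exdep}(H)$ such that
$$B_H\vDash K,\qquad \alpha\text{ falsifies }K,\qquad\text{every literal of }K\text{ occurs in }B_H .$$
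For instance, $K$ may consist of all literals of $B_H$ that $\alpha$ falsifies.

**Universal nodes.** A universal node $N_j$ keeps a set $R_j$, initially empty, of CNFs over $V_{<j+1}$. These *witnesses* describe the cases that are already settled, and the node requires $\alpha\sqcup\beta$ to falsify all of them. If there is no such $\beta$, it produces a *cover*. This is any CNF $\omega$ over $V_{<j}$ such that
$$\alpha\vDash\omega\qquad\text{and}\qquad\omega\vDash\forall V_j.\bigvee R_j .$$
For instance, $\omega$ may be the conjunction of the literals true under $\alpha$.

### 3.3 Consistency Requirements

For $H\in\mathcal H$, define
$$\mathit{cond}_H(\alpha)=\bigwedge\big\{\,C|_{\mathit{exdep}(H)}\ \big|\ C\in\varphi\cup B_H,\ \ \alpha\vDash C|_{\mathit{exdep}(H)}\big\}.$$
Let $C\in\varphi\cup B_H$ be a clause over $\mathit{exdep}(H)\cup Y_H$, and let $\beta$ assign $Y_H$. Then
$$\alpha\sqcup\beta\vDash C\quad\text{implies}\quad \mathit{cond}_H(\alpha)\vDash C[\beta],\tag{1}$$
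since either $\beta$ satisfies $C$ or $C[\beta]$ is one of the conjuncts.

An inexact node keeps a list $E_H$, initially empty, of *entries* $(c_1,\beta_1),(c_2,\beta_2),\dots$. Each has a condition $c_e$ of the above form and a value $\beta_e$ for $Y_H$. An assignment *matches* an entry if it satisfies the condition. The first matching entry dictates the node's choice.

Our one new ingredient records why an entry is the first match. Let $e$ be the first entry that $\alpha$ matches. For each $d<e$, pick a clause $D_d$ of $c_d$ that $\alpha$ falsifies, and put
$$\mathit{guard}_H(\alpha)=c_e\wedge\bigwedge_{d<e}\neg D_d .$$
This is a CNF over $\mathit{exdep}(H)$ that is true under $\alpha$. Every assignment satisfying it has $e$ as its first match, and this remains so when further entries are appended.

### 3.4 Solving and Refinement

After the initialization, Solve starts with Visit(1). All calls below are jumps that do not return. Visit($j$) first restricts $\alpha$ to $V_{<j}$. Reset empties all $E_H$ and all $R_j$ and jumps to Visit(1). The three starred lines are our additions.

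```
Visit(j), where N_j is the existential node of H
 1   if α matches an entry of E_H: β ← value of the first such entry
     else: search for β with α ⊔ β ⊨ B_H
 2   if there is no β: Unsat(K) for a conflict clause K
 3   if j = k: Sat(cond_H(α), k)
 4   α ← α ⊔ β; Visit(j+1)

Visit(j), where N_j is universal
 5   search for β such that α ⊔ β falsifies every member of R_j
 6   if there is no β: Sat(ω, j) for a cover ω
 7   α ← α ⊔ β; Visit(j+1)

Unsat(K)
 8   if K has no existential literal: return unsat
 9   take a split P of K; put each clause of P into the bucket of its top
10   if K has a fork: add P to φ, add the fresh variables to their nodes, Reset
11*  if the node that received the clause has an entry: Reset
12   Visit(first node in the level of the node that received the clause)

Sat(ω, j)
13   for i = j−1 down to 1:
14      if N_i is universal and ω mentions V_i: add ω to R_i, Visit(i)
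15      if N_i is the existential node of H, with β = α restricted to V_i:
16*        ω ← ω[β]
17         if N_i is inexact: append (cond_H(α), β) to E_H
18*        if N_i is inexact: ω ← ω ∧ guard_H(α)
19   return sat
```

For a QBF with its usual order of blocks, all existential nodes are exact, so lines 11 and 18 have no effect.

### 3.5 Examples

We exhibit the failure that each starred line prevents. The correctness proof does not use these examples. All three have the prefix
$$\forall x_1,x_2.\ \exists y_1(x_1).\ \exists y_2(x_2).\ \exists y_3(x_1,x_2)$$
and the node order of [13, Fig. 1]: an empty root, the universal node $\{x_1,x_2\}$, the inexact nodes of $y_1$ and $y_2$, and the node of $y_3$. Let
$$C_1=(x_1\vee x_2\vee y_1\vee y_3),\qquad C_2=(\overline{x_2}\vee\overline{y_1}\vee y_3),\qquad C_3=(\overline{y_3}).$$

*Example 1 (line 16).* The matrix $(x_1\vee y_1)$ gives a true formula. In [13, Fig. 6], a witness is a set of clause indices that passes existential nodes unchanged. Here it always consists of the only clause. Every refinement of the universal node therefore just demands that $x_1$ be false. The node never runs out of candidates, and no run returns *sat*.

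*Example 2 (line 11).* The matrix $C_2\wedge C_3$ gives a true formula. A run may begin with $\overline{x_1}\,\overline{x_2}$ and set $y_1$ to true. It records this value with the empty, always true, condition. Next $x_2$ must be true, and the entry keeps $y_1$ true. The last node produces the conflict clause $(\overline{x_2}\vee\overline{y_1})$, which reduces to $(\overline{y_1})$. There is no fork, so the printed algorithm keeps the entry and assumes its value in the next SAT call for $y_1$. That call fails with an empty conflict clause, and the answer is *unsat*.

*Example 3 (line 18).* The matrix $C_1\wedge C_2\wedge C_3$ gives a false formula, because $y_1$ must be true at $\overline{x_1}\,\overline{x_2}$ and false at $\overline{x_1}\,x_2$. Run the algorithm with lines 11 and 16 but without line 18. At $x_1x_2$ it may set $y_1$ to false. This yields an entry with condition $(x_1)$ and the witness $(x_1\vee x_2)$. At $\overline{x_1}\,\overline{x_2}$ the entry does not match, so the run may set $y_1$ to true, which yields the witness $(\overline{x_2})$. The two witnesses cover all assignments, and the answer is *sat*. The guard prevents this by adding the conjunct $(x_1)$ to the first witness.

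In Example 3, each of the four assignments of $x_1,x_2$ leaves a true formula. Thus the universal step of [13, Lemma 9], which picks an assignment that leaves a false formula, is not available for DQBF.

### 3.6 Correctness

Fix any run of the algorithm of Section 3.4. The first lemma collects what the control flow guarantees.

**Lemma 1.**

1. *At every visit, $\alpha$ satisfies the buckets of all earlier nodes, and any $\beta$ obtained in line 1 has $\alpha\sqcup\beta\vDash B_H$.*
2. *Throughout Sat, $\alpha\vDash\omega$. After iteration $i$ is completed, $\omega$ is over $V_{<i}$.*
3. *In line 18, the first entry that $\alpha$ matches has the value $\beta$.*

*Proof.* For part 1, use induction along the run. By (1), an entry $(c,\beta)$ has $c\vDash B_H[\beta]$ when it is appended, and it is erased when $B_H$ changes (lines 10 and 11). So both branches of line 1 satisfy $B_H$. Whenever a bucket changes, the run resumes at or before its node.

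Part 2 holds because the initial witness and all guards are true under $\alpha$, line 16 substitutes values of $\alpha$, and a guard mentions only earlier variables. A universal node is passed only if $\omega$ does not mention its variables.

For part 3, the only change to $E_H$ since the last visit of its node is the entry just appended. If an older entry matches, line 1 took $\beta$ from the first one. Otherwise the new entry is the first match. ∎

**Lemma 2.** *The run is finite.*

*Proof.* Let $K$ be a conflict clause produced at the node of $H$. Its existential variables have dependency sets strictly inside $H$, so its split $P$ goes into buckets of proper subsets of $H$. At every later visit of this node, Lemma 1.1 gives $\alpha\vDash P$ and hence $\alpha\vDash K$. So a node never produces the same conflict clause twice.

Suppose that some node produces infinitely many conflict clauses, and choose one whose set $H$ is maximal. Only conflicts at proper supersets of $H$ add to $B_H$, so $B_H$ receives finitely many clauses. Only finitely many conflict clauses can be formed from their literals, a contradiction.

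Hence from some point on Unsat is not called, the variables are fixed, and no reset occurs. Each further call of Sat ends the run or adds a witness to some $R_i$. The current assignment of $V_{<i+1}$ satisfies this witness by Lemma 1.2, and it falsifies all older members of $R_i$ by line 5. So the set of assignments satisfying $\bigvee R_i$ grows strictly, which can happen only finitely often. Between these calls the run moves forward through the list of nodes. ∎

**Lemma 3.** *If the run returns* unsat, *then $\Phi$ is false.*

*Proof.* Suppose that $\Phi$ is true. It stays true as we add the conflict clauses and splits of the run, together with the fresh variables: conflict clauses are propositional consequences, and splits preserve truth by Lemma 5. The answer *unsat* means that one of the input or conflict clauses has only universal literals. That clause is not a tautology, so some assignment of $\mathcal X$ falsifies it, a contradiction. ∎

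**Lemma 4.** *If the run returns* sat, *then $\Phi$ is true.*

*Proof.* Consider the part of the run after the last reset, or the whole run if there is none. In this part the variables and $\varphi$ are fixed, the sets $R_j$ start empty, and entries are only appended.

For an inexact node $N_j$ with set $H$, let $F_j$ map each assignment of $\mathit{exdep}(H)$ to the value of its first match in the *final* list $E_H$, and to an arbitrary value if there is no match. Define Boolean functions $\Psi_j$ of $V_{<j}$ by $\Psi_{k+1}=\varphi$ and
$$\Psi_j=\begin{cases}\forall V_j.\,\Psi_{j+1}&\text{if }N_j\text{ is universal},\\ \exists V_j.\,\Psi_{j+1}&\text{if }N_j\text{ is exact},\\ \Psi_{j+1}\text{ with }F_j\text{ substituted for }V_j&\text{if }N_j\text{ is inexact}.\end{cases}$$

We claim that $\omega\vDash\Psi_j$ at every call Sat($\omega,j$), and that $\omega\vDash\Psi_i$ after every completed iteration $i$. In particular, every witness added to $R_i$ entails $\Psi_{i+1}$. We use induction along the run.

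- *Line 3.* Every matrix clause lies in a bucket, so $\alpha\sqcup\beta\vDash\varphi$ by Lemma 1.1. By (1), $\omega\vDash\varphi[\beta]\vDash\Psi_k$.
- *Line 6.* We have $\omega\vDash\forall V_j.\bigvee R_j\vDash\forall V_j.\,\Psi_{j+1}=\Psi_j$.
- *Passing a universal node.* The witness entails $\Psi_{i+1}$ and does not mention $V_i$, so it entails $\Psi_i$.
- *Passing an existential node.* From $\omega\vDash\Psi_{i+1}$ we get $\omega[\beta]\vDash\Psi_{i+1}[\beta]$. At an exact node this entails $\Psi_i$. At an inexact node the guard forces $F_i=\beta$ by Lemma 1.3, so $\omega[\beta]\wedge\mathit{guard}_H(\alpha)\vDash\Psi_i$.

In line 19, $\omega$ has no variables and is true, by Lemma 1.2. Hence $\Psi_1$ is true.

For an exact node $N_j$ with set $H$, choose a function $F_j$ on the assignments of $V_{<j}=\mathit{exdep}(H)$ that extends every model of $\Psi_j$ to a model of $\Psi_{j+1}$. Given any assignment of $\mathcal X$, evaluate the functions $F_j$ of all existential nodes in order. Then $\Psi_1,\dots,\Psi_{k+1}=\varphi$ hold in turn. The input matrix holds too, since $\varphi$ contains a split of each of its clauses.

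The function at the node of $H$ reads only $\mathit{exdep}(H)$. By induction on $|H|$, the resulting values of $Y_H$ depend only on the values of $H$. They therefore define Skolem functions for $\Phi$. ∎

Lemmas 2–4 together give the main theorem.

**Theorem 1.** *For every DQBF $\Phi$, every run of the repaired algorithm Solve of Section 3.4 terminates. It returns* sat *if $\Phi$ is true and* unsat *otherwise.*

## 4 Related Work

Apart from the starred lines, the algorithm is that of Tentrup and Rabe [13], who also introduced Strong Fork Extension. Our counterexamples concern the pseudocode in the full version of their paper. We make no claim about their solver dCAQE.

Clausal abstraction for QBF is due to Rabe and Tentrup [9] and, as clause selection, to Janota and Marques-Silva [7]. Tentrup [12] related its refutations to Q-resolution, which underlies our reading of refinements as clauses. Böhm and Beyersdorff [2] recently modelled its QBF core as a proof system. Fröhlich et al. [5] had earlier recorded partial Skolem functions in a search algorithm for DQBF.

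Fork Extension and its combination with variable elimination are due to Rabe [8]. The rule is insufficient for general DQBF [11, 13]. Buckets come from directional resolution [4], and Blinkhorn et al. [1] give a Davis–Putnam procedure for DQBF. Lemma 2 views clausal abstraction as such an elimination, performed on demand.

On exact and universal nodes, the invariant of Lemma 4 is the usual soundness argument for term resolution [6], with line 16 in the role of existential reduction. What we add is the guard, together with the substitution of the final entry lists, which extends that argument to inexact nodes. Composing functions over extended dependency sets is standard; see Reichl et al. [10, Lemma 3]. The dependency-free variables of Lemma 6 resemble their arbiter variables. The Skolem function in Lemma 5 follows the known treatment of Fork Extension [3, 8].

## 5 Conclusions

With three added lines and Strong Fork Extension, clausal abstraction decides all of DQBF. Termination follows from the direction in which clauses move, and positive answers are justified by ordinary QBF reasoning. The guards make witnesses more specific, and the additional resets discard work. We have not measured the practical cost of either.

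## A Underlying Proof System

*Strong Fork Resolution* consists of Resolution, Universal Reduction, and Strong Fork Extension. The following two lemmas do not depend on Section 3.

**Lemma 5.** *Adding the conclusions of any of these rules to a true DQBF gives a true DQBF.*

*Proof.* Fix Skolem functions. Each clause $C$ then becomes a function of $\mathcal X$ that depends only on $\mathit{dep}(C)$. Resolvents are propositional consequences. If a reduct were false under some assignment, we could make the deleted literals false without changing the remaining ones, and so falsify the premise.

For Strong Fork Extension, let $y$ be true on an assignment of $\mathit{dep}(y)$ exactly if some extension of it to $\mathcal X$ falsifies $C_X\cup C_1$. The first conclusion then holds. Suppose that $\xi$ falsifies the second. Then $y$ is true, so some $\xi'$ that agrees with $\xi$ on $\mathit{dep}(y)$ falsifies $C_X\cup C_1$. Both assignments falsify $C_X$, so they agree on all of $\mathit{dep}(C_1)\cap\mathit{dep}(C_2)$. The assignment equal to $\xi'$ on $\mathit{dep}(C_1)$ and to $\xi$ elsewhere falsifies $C_1\cup C_2$, a contradiction. ∎

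**Lemma 6.** *Every non-tautological clause $K$ with an existential literal has a split whose fresh variables have empty dependency sets.*

*Proof.* Use induction on the number of maximal dependency sets among the existential variables of $K$. If there is only one, take the reduct. Otherwise let $H$ be one of them, and put $C_1=\{l\in K\mid\mathit{dep}(l)\subseteq H\}$ and $C_2=K\setminus C_1$. Apply Strong Fork Extension once for each clause $C_X$ that consists of exactly one literal for each variable of $\mathit{dep}(C_1)\cap\mathit{dep}(C_2)$. Discard tautologies.

The fresh variables have no dependencies. Every assignment falsifies one of the clauses $C_X$, so the conclusions together entail $K$. Each clause $C_X\cup C_1\cup\{y\}$ has top $H$. The maximal dependency sets of each clause $C_X\cup C_2\cup\{\overline y\}$ are those of $K$ other than $H$, so by induction we can replace it by a split. ∎

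**Theorem 2.** *A DQBF is false if, and only if, Strong Fork Resolution derives the empty clause from it.*

*Proof.* Soundness is Lemma 5. For completeness, run Solve on a false formula and choose conflict clauses as follows. In line 2, $B_H[\alpha]$ is an unsatisfiable CNF, so it has a propositional resolution refutation. Restoring the literals falsified by $\alpha$ turns this into a derivation of a conflict clause from $B_H$. With these choices, all bucket clauses and conflict clauses are derivable. By Theorem 1 the run returns *unsat*, so it reaches a non-tautological clause without existential literals. Its reduct is empty. ∎

## B Encoding of the Abstractions

We check that the unstarred lines describe the procedure of [13]. Its quantifier levels, listed node by node, have the order required in Section 3.1. An additional empty root has no effect. Universal variables outside all dependency sets vanish by reduction, so the maximal set can be taken to be $\mathcal X$. We define $\mathit{exdep}$ through $H$, so that it also makes sense for empty nodes. As in the prose of [13], the refined node is one that binds a variable of the conflict clause.

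**Existential nodes.** For the node $N_j$ of $H$ and a matrix clause $C_i$, write $C_i^<=C_i|_{\mathit{exdep}(H)}$, $C_i^==C_i|_{Y_H}$, and $C_i^\le=C_i^<\cup C_i^=$. The abstraction $\theta$ of [13] consists of the clauses $a_i\vee s_i\vee C_i^=$, with $a_i$ absent if $C_i=C_i^\le$, and of refinements $\bigvee_{i\in I}\overline{a_i}$.

The variable $s_i$ is assumed to have the value of $C_i^<$ under $\alpha$. So $a_i$ can be false exactly when $C_i^\le$ is true, and a refinement expresses the clause $L_I=\bigcup_{i\in I}C_i^\le$. These clauses and the matrix clauses with top $H$ form $B_H$. The only other clauses that $\theta$ enforces have smaller tops and already hold by Lemma 1.1.

The entry conditions of [13] use only matrix clauses. They are equivalent to ours, because a true restriction $L_I|_{\mathit{exdep}(H)}$ contains a true $C_i^<$.

**Conflict clauses.** Let $J$ be the set of indices $i$ with $\overline{s_i}$ in an unsatisfiable core. If $a_i$ is present but occurs in no refinement, it can always be set to true. Such an index can be deleted from any core and occurs in no minimal core. Our convention is that it is deleted.

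Then $K=\bigcup_{i\in J}C_i^<$ is false under $\alpha$ and uses only literals of $B_H$. Moreover $B_H\vDash K$, since a model of $B_H\wedge\neg K$ would give a model of $\theta$ with $s_i$ false exactly for $i\in J$. So $K$ is a conflict clause. If its reduct has top $G$, this reduct is the clause $L_J$ at the node of $G$, and line 9 is the refinement of [13].

In [13] the conflict clause is formed from $C_i|_{V_{<j}}$ rather than $C_i^<$. The reduct is the same, because for $i\in J$ all existential variables of $C_i|_{V_{<j}}$ lie in $\mathit{exdep}(H)$. This is clear if $C_i$ has top $H$. Otherwise $i$ entered through a refinement, and by induction these variables occurred in a conflict clause whose reduct had top $H$.

**Universal nodes.** Each clause $D$ of a witness in $R_j$ has a variable $s_D$, constrained by $s_D\vee\neg(D|_{V_j})$ and assumed true if $\alpha\vDash D|_{V_{<j}}$. Thus $s_D$ can be false exactly when $D$ is false, and the refinement $\bigvee_{D\in\omega}\overline{s_D}$ demands that $\omega$ be false. The clauses $D|_{V_{<j}}$ whose variables $s_D$ occur in an unsatisfiable core form a cover.

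In [13], every $D$ is a restriction of a matrix clause and is stored as its index. In that representation, line 16 drops the indices of the clauses that $\beta$ satisfies. The clauses added in line 18 receive further variables $s_D$ of the same kind.
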